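# Mixed Clipping Accelerates Non-convex Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Jin, Fang and Wang (2020) proved the same $O(\epsilon^{-4})$ complexity for gradient clipping, momentum clipping and their mixture. They observed that the mixture trains fastest and left the explanation open. We prove a separation. If the Hessian has any fixed modulus of continuity near stationary points, mixed clipping makes the average gradient norm of its iterates $O(\epsilon)$ in $o(\epsilon^{-4})$ steps. For a Lipschitz Hessian the bound is $O(\epsilon^{-15/4})$, and no time-invariant linear momentum method is faster. Gradient clipping and momentum clipping need $\Omega(\epsilon^{-4})$ steps however they are tuned. We also determine the minimax complexity when the noise grows with the gradient. For Lipschitz gradient and Hessian and relative variance $\sigma_1^2\ge1$, it is $\Theta(\sigma_1^2\epsilon^{-7/4})$ over all randomized algorithms and output rules, and a randomized form of the mixed update attains it.

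## 1 Introduction

We consider the non-convex problem
$$\min_{x\in\mathbb R^d}F(x),\tag{1}$$
where $F$ is accessible through unbiased stochastic gradients. Zhang et al. (2020a) studied a framework whose update interpolates between a clipped gradient and a clipped momentum. For $(L_0,L_1)$-smooth objectives with initial gap $\Delta$ and noise bounded by $\sigma$, they proved that
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(x_t)\|\tag{2}$$
is $O(\epsilon)$ after $T=O(\Delta L_0\sigma^2\epsilon^{-4})$ steps.

This bound does not distinguish the members of the framework, although mixed clipping was the fastest in their experiments. They explained the effect on a one-dimensional quadratic and left the general question open, expecting that it would need a new smoothness assumption.

We show that uniform continuity of the Hessian near stationary points is enough. Our contributions are as follows.

- **Acceleration.** Mixed clipping replaces $L_0$ in the bound above by $\sqrt{L_0\rho}$. Here $\rho$ measures the local oscillation of the Hessian and tends to zero with $\epsilon$. The algorithm uses constant hyper-parameters and batch size one, without restarts or averaging.
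- **Separation.** Gradient clipping and momentum clipping gain nothing from the same assumption. One convex instance is hard for all their tunings.
- **Optimality.** The new rate is optimal among time-invariant linear methods with any number of momentum buffers. Under strong growth, the mixed update yields the optimal complexity among all randomized algorithms.

**Notations.** Norms are Euclidean or spectral. The letters $c,C$ denote positive absolute constants that may change between lines. "Small $\epsilon$" means below a threshold that depends on the quantities in the assumptions but not on $d$.

### 1.1 Related Work

**Clipping.** Zhang et al. (2020b) introduced $(L_0,L_1)$-smoothness. Liang and Luo (2026) give tight bounds under it, with leading order $\epsilon^{-4}$ for bounded variance.

**Mixed momentum.** Without clipping, the mixed update is quasi-hyperbolic momentum (Ma and Yarats, 2019). Advantages of such updates are known for least squares (Kidambi et al., 2018; Morwani et al., 2026) and for convex problems under strong growth (Vaswani et al., 2019; Gupta et al., 2023). The non-convex bound of Gupta et al. is best when momentum is switched off.

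**Lipschitz Hessians.** With exact gradients the complexity is $\Theta(\epsilon^{-7/4})$ (Li and Lin, 2023; Zhou, 2026; Zhang et al., 2026). With bounded variance, $\epsilon^{-7/2}$ is attainable at points other than those where gradients are sampled (Fang et al., 2019; Cutkosky and Mehta, 2020), and Patitucci et al. (2025) combine the two rates. For the iterates themselves, Drori and Shamir (2020) prove an $\epsilon^{-4}$ lower bound for SGD with standard step sizes, even on quadratics.

## 2 Assumptions & Comparisons of Results

### 2.1 Assumptions

**Assumption 2.1.** $F(0)-\inf F\le\Delta$.

**Assumption 2.2.** $F$ is twice differentiable and $\|\nabla^2F(x)\|\le L_0+L_1\|\nabla F(x)\|$ for all $x$.

A *modulus* is a nonzero, continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$.

**Assumption 2.3.** There are a modulus $\omega$ and $r\in(0,\infty]$ such that
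$$\|\nabla^2F(y)-\nabla^2F(x)\|\le\omega(\|y-x\|)$$
whenever $\|\nabla F(x)\|\le L_0r$ and $\|y-x\|\le r$.

This holds for some $\omega$ if $F$ is $C^2$ and $\{\|\nabla F\|\le L_0r\}$ is bounded for some finite $r$. Define $\delta$ and $\rho$ by
$$\delta\,\omega(\delta)=\epsilon,\qquad \rho=\omega(\delta).\tag{3}$$
Then $\rho\to0$ as $\epsilon\to0$. Concavity gives $\rho^2\ge\omega(1)\epsilon$ for small $\epsilon$, and
$$\rho\min(1,t/\delta)\le\omega(t)\le\rho(1+t/\delta).\tag{4}$$
For an $M$-Lipschitz Hessian, $\rho=\sqrt{M\epsilon}$.

Each oracle call at $x$ uses a fresh sample and returns $g$ with $\mathbb Eg=\nabla F(x)$. We use one of two noise models.

**Assumption 2.4 (bounded noise).** $\|g-\nabla F(x)\|\le\sigma$ almost surely, where $\sigma>0$.

**Assumption 2.5 (growing noise).** $\mathbb E\|g-\nabla F(x)\|^2\le\sigma_0^2+\sigma_1^2\|\nabla F(x)\|^2$. The case $\sigma_0=0$ is called strong growth.

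We write $\mathcal F$ for the functions, in any dimension, that satisfy Assumptions 2.1–2.3 with $L_1=0$ and $r=\infty$. All our hard instances belong to $\mathcal F$.

### 2.2 Comparisons of Results

**Table 1.** Gradient complexities for small $\epsilon$. The last column is for a Lipschitz Hessian.

| Setting | Method | Complexity | Order |
|---|---|---|---|
| Bounded noise, criterion (2) | Whole framework (Zhang et al., 2020a) | $O(\Delta L_0\sigma^2\epsilon^{-4})$ | $\epsilon^{-4}$ |
| | Gradient or momentum clipping (Thm. 3.3) | $\Omega(\Delta L_0\sigma^2\epsilon^{-4})$ | $\epsilon^{-4}$ |
| | Mixed clipping (Thm. 3.1) | $O(\Delta\sqrt{L_0\rho}\,\sigma^2\epsilon^{-4})$ | $\epsilon^{-15/4}$ |
| | Time-invariant linear methods (Thm. 3.4a) | $\Omega(\Delta\sqrt{L_0\rho}\,\sigma^2\epsilon^{-4})$ | $\epsilon^{-15/4}$ |
| Strong growth, $\sigma_1\ge1$, $F\in\mathcal F$, any output | SGD (Vaswani et al., 2019) | $O(\Delta L_0\sigma_1^2\epsilon^{-2})$ | $\epsilon^{-2}$ |
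| | Mixed update (Thm. 3.2) | $O(\Delta\sqrt{L_0\rho}\,\sigma_1^2\epsilon^{-2})$ | $\epsilon^{-7/4}$ |
| | All algorithms (Thm. 3.4b) | $\Omega(\Delta\sqrt{L_0\rho}\,\sigma_1^2\epsilon^{-2})$ | $\epsilon^{-7/4}$ |

## 3 Analysis of Mixed Clipping

**Algorithm 1** (Zhang et al., 2020a). Set $x_0=m_0=0$. With $g_t$ the stochastic gradient at $x_t$, update
$$m_{t+1}=\beta m_t+(1-\beta)g_t,$$
$$x_{t+1}=x_t-\nu\min\Big(\eta,\frac{\gamma}{\|m_{t+1}\|}\Big)m_{t+1}-(1-\nu)\min\Big(\eta,\frac\gamma{\|g_t\|}\Big)g_t.$$

Gradient clipping is $\nu=0$, momentum clipping is $\nu=1$, and mixed clipping is $0<\nu<1$. Normalized momentum is $\nu=1$, $\eta=\infty$.

Given $h\in(0,1)$, we use the parameters
$$\theta=\sqrt{\rho/L_0},\qquad 1-\beta=h\theta,\qquad \nu\beta=1-\theta,\qquad \eta=\frac h{\theta L_0}.\tag{5}$$
For small $\epsilon$ they satisfy $0<\nu<1$.

### 3.1 Main Results

**Theorem 3.1 [Bounded noise].** Let Assumptions 2.1–2.4 hold and let $\epsilon$ be small. Run Algorithm 1 with (5), $h=\epsilon^2/\sigma^2$ and $\gamma=5\sigma\eta$. Then
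$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(x_t)\|\le C\epsilon\qquad\text{for every}\qquad T\ge\frac{\Delta\sqrt{L_0\rho}\,\sigma^2}{\epsilon^4}.$$

For an $M$-Lipschitz Hessian, the required $T$ is $\Delta L_0^{1/2}M^{1/4}\sigma^2\epsilon^{-15/4}$. The parameters $L_1$ and $r$ affect only how small $\epsilon$ must be.

**Theorem 3.2 [Growing noise].** Let $F\in\mathcal F$, let Assumption 2.5 hold and let $\epsilon$ be small. Set
$$V=1+\sigma_1^2+\frac{\theta\sigma_0^2}{\epsilon^2},\quad h=\min\Big(\frac\theta2,\frac1{8V}\Big),\quad q=8hV,\quad n=\Big\lceil\frac{\theta L_0\Delta}{h\epsilon^2}\Big\rceil,\quad W=\Big\lceil\frac1{h\theta}\Big\rceil.$$
Run $2n$ steps of Algorithm 1 with (5) and $\gamma=\infty$. At each step, with probability $q$ let $g_t$ be an oracle answer divided by $q$, and otherwise let $g_t=0$. Draw $s$ uniformly from $\{0,\dots,n-1\}$ and return the average $\bar x$ of $x_s,\dots,x_{s+W-1}$.

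Then $\mathbb E\|\nabla F(\bar x)\|\le C\epsilon$, and the expected number of oracle calls is at most
$$C\Delta\left(\frac{(1+\sigma_1^2)\sqrt{L_0\rho}}{\epsilon^2}+\frac{\sigma_0^2\rho}{\epsilon^4}\right).$$

When $V\ge1/(4\theta)$, no call is skipped. The skipping is a discrete form of continuization (Even et al., 2021), which Hermant et al. (2026) apply to non-convex problems with exact gradients.

### 3.2 Proof Sketch

The tuning (5) contains two step sizes. The weight $h/L_0$ on the current gradient controls the fluctuations in sharp directions. The larger total step $h/(\theta L_0)$ controls the speed in flat directions. Appendix E of Zhang et al. (2020a) shows this effect on a quadratic.

A Lyapunov argument bounds the momentum by $O(\epsilon)$ on average, but bounds the gradient only by $O(\epsilon/\sqrt\theta)$. To remove this loss, we divide time into windows. A window that dissipates much energy pays for its own gradients.

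In the remaining windows clipping is inactive, and we freeze the Hessian. A Fourier estimate, valid for eigenvalues of either sign, bounds the gradients in one window by a small fraction of those in its neighborhood, plus controlled errors. The fraction is absorbed when we sum over windows.

### 3.3 Lower Bounds and Discussions

**Theorem 3.3 [Gradient and momentum clipping].** For small $\epsilon$ there are a convex $F\in\mathcal F$ and an oracle satisfying Assumption 2.4 with the following property. For $\nu\in\{0,1\}$, all $\beta\in[0,1)$, and all $\eta,\gamma\in(0,\infty]$ not both infinite, (2) exceeds $\epsilon$ whenever $1\le T\le c\Delta L_0\sigma^2\epsilon^{-4}$.

The main obstruction is that, on a quadratic, a momentum step contracts area in the position–momentum plane by exactly $\beta$, whatever its step size. Long memory therefore also retains noise.

**Theorem 3.4 [Tightness].** Let $\epsilon$ be small.

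(a) Consider any method $x_t=-\sum_{s<t}k_{t-s}g_s$ with fixed real coefficients, and let $1\le T\le c\Delta\sqrt{L_0\rho}\,\sigma^2\epsilon^{-4}$. Then (2) exceeds $\epsilon$ for some $F\in\mathcal F$ and some oracle satisfying Assumption 2.4.

(b) Let $\sigma_1\ge1$. Consider any randomized algorithm making at most $c\Delta\sqrt{L_0\rho}\,\sigma_1^2\epsilon^{-2}$ calls. There are $F\in\mathcal F$ and an unbiased oracle with $\|g-\nabla F(x)\|\le\sigma_1\|\nabla F(x)\|$ for which its output has gradient norm at least $4\epsilon$ with probability at least $3/4$.

By Markov's inequality, Theorem 3.2 matches part (b) up to a constant. The minimax complexity under strong growth is therefore $\Theta(\Delta\sqrt{L_0\rho}\,\sigma_1^2\epsilon^{-2})$ for every modulus.

## 4 Conclusion

Mixed clipping exploits continuity of the Hessian to improve its iterates, while the two schemes it interpolates cannot. The same update gives the minimax rate under strong growth.

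The separation concerns constant hyper-parameters and criterion (2), which is the setting of Zhang et al. (2020a). It does not cover step-size schedules or averaged outputs. We also do not claim that Theorem 3.1 is optimal among nonlinear methods. Extending Theorem 3.2 to $L_1>0$ remains open.

## Appendix A. Properties of the Mixed Update

Dividing $F$ and the oracle by $L_0$, we assume $L_0=1$ in all appendices. Then $\rho=\theta^2$ and $\delta=\epsilon/\theta^2$. As $\epsilon\to0$, we have $\theta\to0$ while $\epsilon/\theta^4$ stays bounded.

Write $u_t=\nabla F(x_t)$ and $\xi_t=g_t-u_t$. Let $\mathbb E_t$ condition on the history before $g_t$ is drawn.

Corollary A.4 of Zhang et al. (2020a) gives
$$\|\nabla F(y)-\nabla F(x)\|\le2(1+L_1\|\nabla F(x)\|)\|y-x\|\quad\text{if }L_1\|y-x\|\le\tfrac1{10}.\tag{6}$$

Put $p_t=m_t/\theta$ and $y_t=x_t+p_t$. Under (5), a step without clipping takes the Nesterov form
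$$p_{t+1}=p_t+h(g_t-\theta p_t),\qquad y_{t+1}=y_t-hp_t.\tag{7}$$

Let $\tau=\gamma/\eta$, and let $\Pi$ be the projection onto the ball of radius $\tau$. Let $\mathcal K\ge0$ be the convex function with $\mathcal K(0)=0$ and $\nabla\mathcal K=\Pi$. Set
$$\psi(v)=\langle\Pi v,v\rangle=\min(\|v\|^2,\tau\|v\|)\ge\|\Pi v\|^2.$$
For $h,\theta\le1/2$, the two weights of the update satisfy
$$\eta_g:=\eta(1-\nu)\in[h/2,h],\qquad \eta_m:=\eta\nu\in[h/(2\theta),h/\theta].$$
We use a smoothed version of the Lyapunov function of Zhang et al. (2020a):
$$G_t=F(x_t)+\frac{\eta_m\beta}{1-\beta}\mathcal K(m_t).$$

**Lemma A.1.** Let $R_t=F(x_{t+1})-F(x_t)-\langle u_t,x_{t+1}-x_t\rangle$. Then
$$\mathbb E_tG_{t+1}-G_t\le\mathbb E_t\big[-\eta_g\langle u_t,\Pi g_t\rangle-\eta_m\psi(m_{t+1})+h^2\|\xi_t\|^2+R_t\big].$$

*Proof.* Convexity gives
$$\mathcal K(m_{t+1})-\mathcal K(m_t)\le\frac{1-\beta}\beta\langle\Pi m_{t+1},g_t-m_{t+1}\rangle.$$
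Since $x_{t+1}-x_t=-\eta_m\Pi m_{t+1}-\eta_g\Pi g_t$, it remains to bound $\eta_m\mathbb E_t\langle\Pi m_{t+1},\xi_t\rangle$. The vector $m_{t+1}-(1-\beta)\xi_t$ is determined by the past, and $\Pi$ is 1-Lipschitz. So this term is at most $\eta_m(1-\beta)\mathbb E_t\|\xi_t\|^2\le h^2\mathbb E_t\|\xi_t\|^2$. ∎

**Corollary A.2.** In the setting of Theorem 3.1, for every $n$,
$$\mathbb E\,h\sum_{t<n}\big[\psi(u_t)+\psi(m_t)/\theta\big]\le4\Delta+Cnh\epsilon^2.\tag{8}$$

*Proof.* Here $\tau=5\sigma$. If $\|u_t\|\le4\sigma$, then $\Pi g_t=g_t$. Otherwise
$$\langle u_t,\Pi g_t\rangle\ge\tau\|u_t\|\frac{\|u_t\|-\sigma}{\|u_t\|+\sigma}.$$
In both cases $\mathbb E_t\langle u_t,\Pi g_t\rangle\ge\frac35\psi(u_t)$.

Steps have length at most $\gamma=5\sigma h/\theta\to0$, so (6) gives $R_t\le(1+L_1\|u_t\|)\|x_{t+1}-x_t\|^2$.

- If $L_1\|u_t\|\le1$, then $R_t\le4\eta_m^2\psi(m_{t+1})+100h^2\sigma^2$.
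- Otherwise $R_t\le2L_1\gamma^2\|u_t\|\le h\psi(u_t)/20$, because $\psi(u_t)\ge\min(1/L_1,\tau)\|u_t\|$ and $h/\theta^2\to0$.

For small $\epsilon$ we have $\eta_m\le1/8$. Hence
$$\mathbb E_tG_{t+1}-G_t\le-\tfrac h4\mathbb E_t[\psi(u_t)+\psi(m_{t+1})/\theta]+101h\epsilon^2.$$
Sum over $t$, using $m_0=0$ and $G_n\ge\inf F$. ∎

## Appendix B. Proof of Theorems 3.1 and 3.2

### B.1 A linear estimate

For a sequence $z=(z_t)_{t\in\mathbb Z}$, put $\partial z_t=(z_{t+1}-z_t)/h$, and let
$$|z|_1=h\sum_t\|z_t\|,\qquad |z|_2^2=h\sum_t\|z_t\|^2.$$

**Lemma B.1.** Let $0<\theta\le1$ and $0<h\le1/10$. Let $H$ be symmetric with $\|H\|\le2$, and put $K=\theta I+H$. There are linear maps $\mathcal A,\mathcal B$, depending only on $H,h,\theta$, such that every finitely supported solution of
$$\partial p=v+a,\qquad\partial v=-Hp-Kv+b$$
satisfies $v=\mathcal Aa+\mathcal Bb$. For every finitely supported $z$,
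$$|\mathcal Az|_2+|\mathcal BKz|_2+\sqrt\theta\,|\mathcal Bz|_2\le C|z|_1,\qquad\theta|\mathcal Bz|_2+|\mathcal BHz|_2\le C|z|_2.\tag{9}$$

*Proof.* Diagonalize $H$ and fix an eigenvalue $\lambda$. Put $k=\theta+\lambda$ and $\mu=\theta+|\lambda|$. The Fourier symbol of $\partial$ is $\zeta=(e^{i\phi}-1)/h$, which satisfies $2\operatorname{Re}\zeta=-h|\zeta|^2$.

Solving the system shows that $\mathcal A$ and $\mathcal B$ have multipliers $-\lambda/Q$ and $\zeta/Q$, where
$$Q=\zeta^2+k\zeta+\lambda=(\zeta-z_1)(\zeta-z_2),\qquad|z_1|\ge|z_2|.$$
Note that $|z_1|\le|k|+\sqrt{|\lambda|}\le\min(5,C\sqrt\mu)$.

Put $\kappa(z)=\big|2\operatorname{Re}z+h|z|^2\big|$. We claim that there is a set $Z$ of roots, each with $\kappa(z)\ge c\mu$, such that
$$\frac{|\zeta|^2+\lambda^2/\mu}{|Q|^2}\le C\sum_{z\in Z}\frac1{|\zeta-z|^2}.\tag{10}$$

If the roots are not real, then $\lambda>0$ and $\kappa(z_i)=k-h\lambda\ge\mu/2$. Moreover,
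$$|\zeta-z_1|^2+|\zeta-z_2|^2=(2-hk)|\zeta|^2+2\lambda.$$
So (10) holds with $Z=\{z_1,z_2\}$.

If the roots are real, then $\kappa(z_1)\ge|z_1|\ge\max(|k|/2,\sqrt{|\lambda|})\ge c\mu$. Moreover,
$$|\zeta-z_2|^2=(1+hz_2)|\zeta|^2+z_2^2,\qquad\lambda^2/\mu=z_1^2z_2^2/\mu\le Cz_2^2.$$
So (10) holds with $Z=\{z_1\}$.

For $z\in Z$, we have
$$\frac1{2\pi h}\int_0^{2\pi}\frac{d\phi}{|\zeta-z|^2}=\frac1{\kappa(z)},\qquad|\zeta-z|\ge\frac{\big||1+hz|-1\big|}h\ge\frac{\kappa(z)}3,$$
where the identity is the Poisson integral. Thus the normalized integrals of $|\lambda/Q|^2$ and $|\zeta/Q|^2$ are at most $C$ and $C/\mu$, and $|\zeta/Q|\le C/\mu$ almost everywhere.

Parseval's identity now gives the second bound in (9). It also gives the first for sequences supported at one time, and the triangle inequality extends that bound to all $z$. ∎

### B.2 Proof of Theorem 3.1

Let $\Lambda\ge1$ be an absolute constant, fixed in Lemma B.3. Put $W=\lceil\Lambda/(h\theta)\rceil$ and $\ell=hW\in[\Lambda/\theta,2\Lambda/\theta]$. For the windows $I_j=[jW,(j+1)W)$, define
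$$U_j=h\sum_{t\in I_j}\|u_t\|,\qquad D_j=h\sum_{t\in I_j}\big[\psi(u_t)+\psi(m_t)/\theta\big].$$
Let $\bar I_j=I_j\cup I_{j+1}\cup I_{j+2}$, and let $\bar U_j,\bar D_j$ be the corresponding sums over $\bar I_j$.

We have $\|u\|\le\sqrt{\psi(u)}+\psi(u)/\tau$. For small $\epsilon$, Cauchy–Schwarz therefore gives
$$U_j\le\sqrt{\ell D_j}+D_j/\tau\le C_\Lambda\big(\epsilon/\theta^2+\theta D_j/\epsilon\big).\tag{11}$$

Put $r_1=\min(\sigma,r/10,1/(10L_1))$.

**Lemma B.2.** If $\bar D_j\le\epsilon^2/\theta^3$, then $\|u_t\|\le r_1$ and $\|p_t\|\le r_1$ throughout $\bar I_j$.

*Proof.* Since $\bar D_j\to0$ and $\ell\theta\ge1$, each of the two norms is at most $r_1/2$ somewhere in $\bar I_j$.

By (6), consecutive values of $\|u_t\|$ differ by at most $4\gamma=20\sigma h/\theta$ if either is at most $r_1$. A passage between the levels $r_1/2$ and $r_1$, in either direction, therefore spends at least $cr_1\theta/(\sigma h)$ steps between them. Each such step contributes at least $h\theta r_1^2/4$ to $\bar D_j$. This would give $\bar D_j\ge c\theta^2r_1^3/\sigma$, which is impossible because $\epsilon^2/\theta^5\to0$.

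Hence $\|u_t\|\le r_1$ and $\|g_t\|\le2\sigma$ on $\bar I_j$. Consecutive values of $\|p_t\|$ then differ by at most $6\sigma h$ if either is at most $r_1$, and the same passage argument applies. ∎

**Lemma B.3.** For a suitable $\Lambda$, there are random variables $Z_j\ge0$ with $\mathbb EZ_j\le C\epsilon/\theta$ such that
$$U_{j+1}\le\tfrac16\bar U_j+C\big(\epsilon/\theta+\theta\bar D_j/\epsilon+Z_j\big).\tag{12}$$

*Proof.* If $\bar D_j>\epsilon^2/\theta^3$, then (12) follows from (11). Assume the contrary. Write $s=jW$ and $D=\bar D_j$, and restrict the algorithm's sequences to $\bar I_j$.

*Freezing the Hessian.* By Lemma B.2, no step within $\bar I_j$ is clipped, so (7) holds there. Also
$$|p|_2^2\le D/\theta,\qquad\|y_t-y_s\|\le|p|_1\le C_\Lambda\sqrt D/\theta\to0.\tag{13}$$
By (6), $\|\nabla F(y_s)\|\le5r_1$. Thus $H=\nabla^2F(y_s)$ has norm at most 2, and Assumption 2.3 applies on a ball around $y_s$ containing all $x_t,y_t$ in the window.

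With $K=\theta I+H$, define
$$v_t=\nabla F(y_t)-Kp_t,\qquad e_t=u_t-\nabla F(y_t)+Hp_t,$$
$$f_t=\frac{\nabla F(y_{t+1})-\nabla F(y_t)}h+Hp_t,\qquad w_t=e_t+\xi_t,$$
where $f_t$ is used only when $t,t+1\in\bar I_j$. Then
$$u=v+\theta p+e,\qquad\partial p=v+w,\qquad\partial v=-Hp-K(v+w)+f.\tag{14}$$
Both $\|e_t\|$ and $\|f_t\|$ are at most $\omega(|p|_1+\|p_t\|)\|p_t\|$. By (4) and (13),
$$\frac{|e|_1+|f|_1}\theta\le2\theta\Big(|p|_1+\frac{|p|_1^2+|p|_2^2}\delta\Big)\le C_\Lambda\big(\sqrt D+\theta D/\epsilon\big).\tag{15}$$

*Localizing in time.* Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $[1/2,5/2]$ and equal to 1 on $[1,2]$. Put $\chi_t=\chi((t-s)/W)$, $\chi'=\partial\chi$ and $\chi''=\partial\chi'$. Then $|\chi'_t|\le C/\ell$ and $|\chi''_t|\le C/\ell^2$.

Set $\tilde p_t=\chi_tp_t$ and $\tilde v_t=\chi_{t+1}v_t+\chi'_tp_t$. By (14), these solve the system of Lemma B.1 with $a_t=\chi_{t+1}w_t$ and
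$$b_t=\chi_{t+1}(f_t-Kw_t)+\chi'_{t+1}(v_t+v_{t+1}+w_t)+\chi'_t(K-hH)p_t+\chi''_tp_t.$$

The explicit contribution of $\xi$ to $\tilde v$ has norm
$$N_j=\big|\mathcal A(\chi_{\cdot+1}\xi)+\mathcal B\big((\chi'_{\cdot+1}-\chi_{\cdot+1}K)\xi\big)\big|_2.$$
Define $N_j$ by this formula on every sample path, replacing $H$ by 0 if $\|\nabla^2F(y_s)\|>2$. The matrix $H$ is determined before $g_s$ is drawn. So the expression inside the norm is a sum of at most $3W$ martingale differences in a Hilbert space, each of norm at most $Ch\sigma$ by (9). Hence $\mathbb EN_j\le Ch\sigma\sqrt W=C\epsilon\sqrt\ell$. Put $Z_j=\sqrt\ell N_j$.

Applying (9) to the remaining terms gives
$$|\tilde v|_2\le N_j+C\Big(\frac{|v|_1}{\ell\sqrt\theta}+\frac{|e|_1+|f|_1}{\sqrt\theta}+\frac{|p|_2}\ell\Big),$$
with $C$ independent of $\Lambda$.

On $I_{j+1}$ we have $\tilde v=v$. By (14),
$$U_{j+1}\le\sqrt\ell\,|\tilde v|_2+\theta|p|_1+|e|_1,\qquad|v|_1\le\bar U_j+\theta|p|_1+|e|_1.$$
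Combining these with (13) and (15), we obtain
$$U_{j+1}\le C\Lambda^{-1/2}\bar U_j+C_\Lambda\big(\sqrt D+\theta D/\epsilon\big)+Z_j.$$
Fix $\Lambda$ so that $C\Lambda^{-1/2}\le1/6$, and use $\sqrt D\le\epsilon/\theta+\theta D/\epsilon$. ∎

*Proof of Theorem 3.1.* The hypothesis on $T$ reads $hT\ge\theta\Delta/\epsilon^2$. For small $\epsilon$ it implies $T\ge W$. Let $J=\lceil T/W\rceil\le2hT\theta$.

Sum (12) over $j<J$ and absorb the $\bar U_j$ terms on the left. Bound $U_0$ and $U_{J+1}$ by (11), and apply (8) with $n=(J+2)W\le4T$. This gives
$$h\sum_{t<T}\mathbb E\|u_t\|\le C\Big(\frac{J\epsilon}\theta+\frac\theta\epsilon(\Delta+hT\epsilon^2)+\frac\epsilon{\theta^2}\Big).$$
Since $\epsilon^2\le\theta^3\Delta$ for small $\epsilon$, the right side is at most $ChT\epsilon$. ∎

### B.3 Proof of Theorem 3.2

The estimator $g_t$ is unbiased, and
$$\mathbb E_t\|\xi_t\|^2\le\mathbb E_t\|g_t\|^2\le\frac{\sigma_0^2+(1+\sigma_1^2)\|u_t\|^2}q\le\frac{\epsilon^2/\theta+\|u_t\|^2}{8h}.\tag{16}$$
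Apply Lemma A.1 with $\tau=\infty$. Here $R_t\le\eta_m^2\|m_{t+1}\|^2+h^2\|g_t\|^2$ and $\eta_m\le1/2$, so
$$\mathbb E_tG_{t+1}-G_t\le-\tfrac h4\mathbb E_t\big[\|u_t\|^2+\theta\|p_{t+1}\|^2\big]+\frac{h\epsilon^2}{4\theta}.$$
Sum over the $2n$ steps. Since $n\ge W$ for small $\epsilon$ and $s$ is uniform,
$$\mathbb E\|u_{s+i}\|^2\le C\epsilon^2/\theta,\qquad\mathbb E\|p_{s+i}\|^2\le C\epsilon^2/\theta^2\qquad(0\le i\le W).\tag{17}$$

Let bars denote averages over $[s,s+W)$. By (7),
$$\bar u=\frac{p_{s+W}-p_s}{hW}+\theta\bar p-\bar\xi.$$
Equations (16) and (17), with orthogonality of the noise terms, give $\mathbb E\|\bar u\|\le C\epsilon$.

Next, $x_t-y_s=-p_t-h\sum_{s\le i<t}p_i$. Therefore
$$\mathbb E\,\overline{\|x_t-\bar x\|^2}\le\mathbb E\,\overline{\|x_t-y_s\|^2}\le C\epsilon^2/\theta^4=C\delta^2.$$
Expand $\nabla F$ around $\bar x$. The linear term averages to zero, so (4) gives
$$\mathbb E\|\nabla F(\bar x)-\bar u\|\le\rho\,\mathbb E\,\overline{\|x_t-\bar x\|+\|x_t-\bar x\|^2/\delta}\le C\rho\delta=C\epsilon.$$
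The expected number of calls is $2nq\le CV\theta\Delta/\epsilon^2$. ∎

## Appendix C. Proof of Theorem 3.3

**The instance.** Write $x=(z,w,w')\in\mathbb R\times\mathbb R^D\times\mathbb R^D$, and put $Z=\Delta/(6\epsilon)$. Fix a smooth nonincreasing function $S$ equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. Let
$$F(x)=\varphi(z)+\tfrac12\|w\|^2,\qquad\varphi'(z)=-3\epsilon S(z/Z).$$
This function is convex and has gap at most $\Delta$. Its Hessian varies by at most $C(\epsilon/Z)\min(1,t/Z)$ over distance $t$. Hence $F\in\mathcal F$ for small $\epsilon$.

The noise is $(0,\zeta_t,\zeta_t)$, where $\zeta_t$ is uniform on $\{\pm\sigma e_i/\sqrt2:i\le D\}$. This follows the orthogonal noise of Drori and Shamir (2020). Take $D$ so large that, with probability at least $1/2$, all $\zeta_t$ up to the largest horizon in the theorem are orthogonal.

Suppose (2) is at most $\epsilon$. We can then fix a realization with orthogonal noise and
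$$\sum_{t<T}\|u_t\|\le2\epsilon T.\tag{18}$$
In particular $T\ge2$, since $\|u_0\|=3\epsilon$.

**The dynamics.** The case $\nu=0$ coincides with $\nu=1$, $\beta=0$, so assume $\nu=1$. With $d_t=m_t/(1-\beta)$ and $s=\eta(1-\beta)$,
$$d_{t+1}=\beta d_t+g_t,\qquad x_{t+1}=x_t-s_td_{t+1},\qquad s_t=\min(s,\gamma/\|d_{t+1}\|).$$
Define
$$n=\min\Big(T,\Big\lfloor\frac1{1-\beta}\Big\rfloor\Big),\qquad s_*=\min\Big(s,\frac\gamma{\sigma\sqrt n+\epsilon n}\Big),$$
$$n_t=\sum_{j\le t}\beta^j,\qquad Y_t=\sum_{j\le t}\beta^{t-j}\|u_j\|.$$
For $t<T$ we have $n_t\le2n$, and $\sum_{t<T}Y_t\le4\epsilon nT$. Also
$$c\sigma\sqrt{n_t}\le\|d_{t+1}\|\le\sigma\sqrt{2n}+Y_t,\tag{19}$$
where the lower bound comes from the $w'$ block.

By (18), some $z_t$ with $t<T$ exceeds $Z$. Until then, the first coordinate of $d_{t+1}$ is $-3\epsilon n_t$. Together with (19), this bounds each step in $z$ by $C\epsilon ns_*$. Hence
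$$\Delta\le C\epsilon^2Tns_*.\tag{20}$$

Put $B=\min(T,\sigma^2/\epsilon^2)$. We will prove
$$ns_*\le\frac{C\epsilon}{\sigma\sqrt B}.\tag{21}$$
If $B=T$, then (20) and (21) give $\Delta\le C\epsilon^2$, which fails for small $\epsilon$. Otherwise they give $T\ge c\Delta\sigma^2\epsilon^{-4}$, proving the theorem.

If $T$ is bounded by an absolute constant, (21) follows from $c\sigma s_*\le\|w_1\|\le2\epsilon T$. So we may assume that $B$ is large. Let $\ell=\lfloor c_1B\rfloor$ for a small absolute constant $c_1$, and write $d^w_t$ for the $w$ block of $d_t$.

**Case 1: $n\le\ell$.** By averaging, there is $t_0\in[T/4,T/2]$ such that, with $I=[t_0,t_0+\ell)$,
$$\|w_{t_0}\|+\|w_{t_0+\ell}\|\le C\epsilon,\qquad\sum_{t\in I}Y_t\le C\epsilon n\ell.$$
Here $n<T$, so $\sum_{j\le n}\beta^j\ge n/2$. Also $\epsilon n\le\sigma\sqrt n$. By (19), $s_t\le Cs_*$ on all of $I$, and $s_t\ge cs_*$ on at least half of $I$.

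Consider
$$w_{t_0}-w_{t_0+\ell}=\sum_{t\in I}s_t\sum_{j\le t}\beta^{t-j}(w_j+\zeta_j).$$
The terms containing $w_j$ have total norm at most $C\epsilon ns_*\ell$. The explicit coefficients of the $\zeta_j$ with $t_0-n\le j<t_0+\ell$ sum to at least $cns_*\ell$. There are at most $2\ell$ such indices, so orthogonality and Cauchy–Schwarz give
$$C\epsilon\ge ns_*\big(c\sigma\sqrt\ell-C\epsilon\ell\big).$$
These constants do not depend on $c_1$. Taking $c_1$ small yields (21).

**Case 2: $n>\ell$.** Now $\beta^n\ge1/4$. Let $k=\lfloor c_2\min(n,\sigma\sqrt n/\epsilon)\rfloor$ for a small absolute constant $c_2$. Since $B$ is large, $k\ge1$.

By averaging, there is $t\in[T/2,3T/4]$ with
$$\|w_t\|+\|w_{t+k}\|\le C\epsilon,\qquad\sum_{t\le i<t+k}\|w_i\|\le C\epsilon k,\qquad Y_{t+k}\le C\epsilon n.$$
Because $Y_{i+1}\ge\beta Y_i$, (19) gives $s_i\ge cs_*$ for all $i\in[t-n/4,t+k]$.

Put $\mu=\min(1/k,ks_*)$. Let $A$ be the area of the parallelogram spanned by $w_t$ and $d^w_t$. We bound $A$ from both sides.

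*Upper bound.* Project $w_t-w_{t+k}=\sum_{t\le i<t+k}s_id^w_{i+1}$ onto the direction of $d^w_t$. Later noise is orthogonal to this direction, so
$$C\epsilon\ge\Big(\sum_{t\le i<t+k}s_i\Big)\big(\|d^w_t\|/4-C\epsilon k\big).$$
Thus $\|d^w_t\|\le C\epsilon/\mu$, and $A\le C\epsilon^2/\mu$.

*Lower bound.* Let $v_j\in\mathbb R^2$ be the coefficients of $\zeta_j$ in $(w_t,d^w_t)$. Let $c_{ij}$ be the coefficient of $\zeta_j$ in $w_i$. Then
$$A=\frac{\sigma^2}2\sqrt{\det\textstyle\sum_{j<t}v_jv_j^\top}.$$
The coefficient pair of $\zeta_j$ equals $(-s_j,1)$ at time $j+1$. At each later step $i$ it is transformed by
$$(a,b)\mapsto\big(a-s_i(\beta b+a),\ \beta b+a\big),$$
a map of determinant $\beta$. At time $i+1$, the pairs of $\zeta_j$ and $\zeta_i$ have determinant $c_{ij}$. Therefore
$$\det(v_j,v_i)=\beta^{t-1-i}c_{ij}\qquad(j<i<t).\tag{22}$$

For $j\in[t-n/4,t-k)$, we claim that
$$\sum_{j<i\le j+k}|c_{ij}|\ge ck\mu.\tag{23}$$
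This is immediate if the sum exceeds $1/8$. Otherwise the momentum coefficient of $\zeta_j$ stays at least $\beta^k-1/8\ge1/8$ during these steps. Then $|c_{ij}|\ge cs_*(i-j)$, which gives (23).

By (22) and (23), the matrix $\sum v_jv_j^\top$ is nonsingular. Apply to all $v_j$ a linear map of determinant one that turns this matrix into $(2A/\sigma^2)I$. Determinants of pairs are unchanged, so
$$cnk\mu\le\sum_{\substack{j<i<t\\ i-j\le k}}|\det(v_j,v_i)|\le k\sum_j\|v_j\|^2=\frac{4kA}{\sigma^2}.$$

The two bounds on $A$ give $\mu\le C\epsilon/(\sigma\sqrt n)$, with $C$ independent of $c_2$. For small $c_2$, the number $1/k$ exceeds this bound, so $\mu=ks_*$. Consequently
$$ns_*\le\frac{C\epsilon\sqrt n}{\sigma k}\le C\max\Big(\frac\epsilon{\sigma\sqrt n},\frac{\epsilon^2}{\sigma^2}\Big),$$
which is (21). ∎

## Appendix D. Proof of Theorem 3.4

### D.1 A hard chain

We use the scalar chain of Carmon et al. (2020). Let
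$$\Psi(x)=e^{1-(2x-1)^{-2}}\mathbf 1_{x>1/2},\qquad\Phi(x)=\sqrt e\int_{-\infty}^xe^{-t^2/2}dt,$$
$$\phi(b,a)=\Psi(-b)\Phi(-a)-\Psi(b)\Phi(a).$$
Their Lemmas 1 and 2 state two facts. First, $\Psi$, $\Phi$ and each of their derivatives are bounded. Second, with $b_0=1$, the function $\bar f(b)=\sum_{j=1}^J\phi(b_{j-1},b_j)$ has a partial derivative of absolute value greater than 1 whenever some $|b_j|<1$.

We replace each coordinate by a block. The idea of a block chain is due to Zhou (2026); we give a self-contained version for a general modulus.

**Lemma D.1.** For small $\epsilon$ there are $f\in\mathcal F$ and subspaces $\{0\}=E_0\subset\dots\subset E_N$, with $N\ge c\Delta\theta/\epsilon^2$, such that:

- $\nabla f(E_{i-1})\subset E_i$ for $1\le i\le N$;
- $\|\nabla f\|\ge6\epsilon$ on $E_N$;
- $\|\nabla f(0)\|\le C\epsilon$.

*Proof.* For blocks $w_1,\dots,w_J\in\mathbb R^{3k}$, put
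$$a_j=k^{-1/2}\sum_{i\le k}w_{j,i},\qquad b_j=k^{-1/2}\sum_{i>2k}w_{j,i},\qquad b_0=1.$$
For a large absolute constant $A$, define
$$f_0(w)=\frac{Ak^2}2\sum_j\sum_{i<3k}(w_{j,i+1}-w_{j,i})^2+\sum_j\phi(b_{j-1},a_j).$$
Order the coordinates lexicographically. Let $E_1,\dots,E_N$ be the spans of the initial segments ending at $(j,i)$, for $k\le i\le2k$. Thus $N=J(k+1)$. Since $\nabla\phi(0,a)=0$, the chain property holds.

Suppose that $w\in E_N$ and $\|\nabla f_0(w)\|\le1/4$. Put $s_j=\partial_2\phi(b_{j-1},a_j)$ and $s'_j=\partial_1\phi(b_j,a_{j+1})$, with $s'_J=0$.

Summing all partial derivatives in block $j$ gives $|s_j+s'_j|\le\sqrt3/4$. Summing the first $i$ of them gives $Ak^2|w_{j,i+1}-w_{j,i}|\le C\sqrt k$, and hence $|a_j-b_j|\le C/A$. It follows that
$$|\partial_j\bar f(b)|\le\sqrt3/4+C/A<1\quad\text{for all }j.$$
This is impossible because $b_J=0$. So $\|\nabla f_0\|>1/4$ on $E_N$.

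The terms $\phi(b_{j-1},a_j)$ depend on mutually orthogonal directions. Therefore, for an absolute constant $C_0\ge1$:

- $\|\nabla^2f_0\|\le C_0k^2$;
- the Hessian varies by at most $C_0\min(1,t)$ over distance $t$;
- the gap is at most $C_0J$, and $\|\nabla f_0(0)\|\le C_0$.

Set $f(z)=24\epsilon\lambda f_0(z/\lambda)$ with $\lambda=24C_0\delta$. Its Hessian is $(\rho/C_0)\nabla^2f_0(z/\lambda)$. Choose $k=\lfloor1/\theta\rfloor$ and $J=\lfloor c\Delta/(\epsilon\delta)\rfloor$. Then $f\in\mathcal F$ by (4), and the other claims follow by scaling. ∎

### D.2 Noise limits progress along the chain

Let $f$ be the function of Lemma D.1, defined on $\mathbb R^n$. Draw $U\in\mathbb R^{d\times n}$ uniformly among matrices with orthonormal columns. Put $x^\perp=x-UU^\top x$ and
$$F_U(x)=f(U^\top x)+\tfrac12\|x^\perp\|^2\in\mathcal F.$$
The oracle returns $g_t=\nabla F_U(x_t)+\varsigma_t\zeta_t$. Here $\zeta_t$ is fresh and uniform on the unit ball, and $\varsigma_t$ is a fixed positive function of $\|\nabla F_U(x_t)\|$. Write $r_t=\|x_t^\perp\|$, and note that $r_t\le\|\nabla F_U(x_t)\|$.

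**Lemma D.2.** Fix $T$ and take $d$ large enough. For every randomized algorithm there is an event of probability at least $3/4$ on which:

(i) $\frac12\|a\|\le\big\|\sum_{t\le T}a_t\zeta_t^\perp\big\|\le2\|a\|$ for all coefficient vectors $a$;

(ii) for every $t\le T$, if $\sum_{s<t}(r_s^2+\epsilon^2)/\varsigma_s^2\le cN$, then $\|\nabla F_U(x_t)\|\ge4\epsilon$.

*Proof.* We begin with a conditional rotation argument, as in Carmon et al. (2020). Fix the algorithm's seed. Recursively let $S_t=\operatorname{span}\{v_s,g_s:s<t\}$, and use the transcript to choose a unit vector $v_t\perp S_t$ with $x_t\in S_t+\mathbb Rv_t$.

Given the first $t$ answers, the density of $U$ is proportional to
$$\prod_{s<t}\varsigma_s^{-d}\,\mathbf 1\{\|g_s-\nabla F_U(x_s)\|\le\varsigma_s\}.$$
This is invariant under $U\mapsto OU$ for every orthogonal $O$ fixing $S_t$ pointwise. That map also sends $\zeta_s$ to $O\zeta_s$.

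Hence the inner product of $v_t$ with a column of $U$, or with an earlier $\zeta_s$, has second moment at most $1/(d-2T)$. Each $\zeta_t$ is isotropic and independent of $U$, $v_{\le t}$ and $\zeta_{<t}$. So as $d\to\infty$, the Gram matrix of the columns of $U$, the $v_t$ and the $\zeta_t$ tends to the identity in probability, uniformly over algorithms.

For large $d$, with probability at least $3/4$, every vector $w=\sum a_s\zeta_s+\sum b_sv_s$ therefore satisfies
$$\tfrac12\|(a,b)\|\le\|w^\perp\|\le2\|(a,b)\|,\qquad\|U^\top w\|\le2^{-(N+1)/2}\|(a,b)\|.\tag{24}$$
This proves (i). We work on this event.

Let $P_i$ project onto $E_i^\perp$, and define $\|z\|_*^2=\sum_{i=0}^N2^i\|P_iz\|^2$. The map $\Gamma(z)=\nabla f(z)-z$ is 2-Lipschitz and sends $E_{i-1}$ into $E_i$. Thus $\|P_i\Gamma(z)\|\le2\|P_{i-1}z\|$ for $i\ge1$, and
$$\|\Gamma(z)\|_*^2\le C\epsilon^2+16\|z\|_*^2.\tag{25}$$

Put $z_t=U^\top x_t$ and $B_t=1+\sum_{s<t}\|\Gamma(z_s)\|_*^2/\varsigma_s^2$. Since $g_s=x_s+U\Gamma(z_s)+\varsigma_s\zeta_s$, induction gives a representation
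$$x_t=U\sum_{s<t}a_s\frac{\Gamma(z_s)}{\varsigma_s}+\sum_{s<t}a_s\zeta_s+\sum_{s\le t}b_sv_s.$$
By (24), $\|(a,b)\|\le2r_t$. Cauchy–Schwarz and (24) then give $\|z_t\|_*^2\le8r_t^2B_t$. With (25),
$$B_{t+1}\le B_t\big(1+C(r_t^2+\epsilon^2)/\varsigma_t^2\big).$$

Under the hypothesis of (ii), with $c$ small and $N$ large, we obtain $8B_t\le2^N$. Hence $\|P_Nz_t\|\le r_t$, and so $\|\nabla f(z_t)\|\ge6\epsilon-r_t$. Finally,
$$\|\nabla F_U(x_t)\|=\sqrt{\|\nabla f(z_t)\|^2+r_t^2}\ge6\epsilon/\sqrt2\ge4\epsilon.\qquad∎$$

### D.3 Completing the proof

*Part (a).* Take $\varsigma_t=\sigma$. The perpendicular component follows the recursion
$$x_t^\perp=-\sum_{s<t}k_{t-s}(x_s^\perp+\sigma\zeta_s^\perp).$$
So $x_t^\perp=\sum_{s<t}a_{t-s}\zeta_s^\perp$ for deterministic coefficients $a_j$. The sequence $A_t=(\sum_{j\le t}a_j^2)^{1/2}$ is nondecreasing. On the event of Lemma D.2, $A_t/2\le r_t\le2A_t$.

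If $A_{\lfloor T/2\rfloor}\ge8\epsilon$, the gradient norm is at least $4\epsilon$ for all $t\ge\lfloor T/2\rfloor$. Otherwise $r_t\le16\epsilon$ for $t\le T/2$. When $T\le cN\sigma^2/\epsilon^2$, part (ii) then gives gradient norm at least $4\epsilon$ for all these $t$.

In either case the expectation of (2) over $U$ is at least $\frac34\cdot2\epsilon>\epsilon$. Some fixed $U$ gives the claim.

*Part (b).* Take $\varsigma_t=\sigma_1\max(\|\nabla F_U(x_t)\|,\epsilon)$, and treat the output as one more query. Each summand in Lemma D.2(ii) is at most $2/\sigma_1^2$. So if $T\le c\sigma_1^2N$, then with probability at least $3/4$ all queries and the output have gradient norm at least $4\epsilon$.

On this event the run coincides with the run under the admissible oracle $\varsigma_t=\sigma_1\|\nabla F_U(x_t)\|$. Averaging over $U$ yields a fixed hard instance. ∎
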